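\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Corollary}[Lemma]{Corollary}
\newtheorem{Definition}[Lemma]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\pf}{\noindent\emph{Proof:} }

\begin{document}

\title{On the best possible performance of local admission control for wireless networks with hypergraph interference models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The row constraints for admission control on a conflict hypergraph $H$ are known to have worst-case performance equal to the interference degree $\sigma(H)$. For every $\gamma>0$, a sufficient condition is given that uses the same one-hop demands and has worst-case performance exactly $(\frac14+\gamma)\sigma(H)$ once $\sigma(H)$ exceeds a large constant. This constant depends only on $\gamma$, and not on the sizes of the hyperedges. The coefficient $\frac14$ is shown to be best possible for local conditions of any fixed radius, already on $k$-uniform hypergraphs for each $k\ge2$.
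\end{abstract}

\bigskip
\noindent\textbf{Index terms} --- admission control, conflict hypergraphs, interference degree, local algorithms, fractional coloring, randomized rounding

\tableofcontents

\section{Introduction}

How much capacity must a wireless network give up if each link decides on admission from nearby demands only? Under the hypergraph interference model, the standard test consists of the weighted row constraints of Li and Negi \cite{LN}, which arise from maximal scheduling. Ganesan \cite[Theorem~8]{G21} proved that the worst-case performance of this test is exactly the interference degree $\sigma(H)$, extending results for conflict graphs \cite{CKLS,G10}. Later papers \cite{G22,G27} study the values of $\sigma(H)$ in geometric networks, and \cite{G27} also bounds the duration of maximal schedules in terms of the number of links. To our knowledge, $\sigma(H)$ has remained the best guarantee in terms of the interference degree for local admission control on general hypergraphs.

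More is known for graphs. The weighted local form of Reed's fractional coloring bound (see \cite{EK}) gives the factor $(\sigma+1)/2$. Two recent preprints \cite{SP1,SP2} approximate maximum weight independent sets in graphs of interference degree $\sigma$ within a factor asymptotic to $\sigma/4$, the first by rounding a local linear program. Matching computational hardness is proved in \cite{LM,MZ}. These are the closest earlier results, and no novelty is claimed here for the constant $\frac14$ in the graph case.

The present work determines the optimal leading constant for arbitrary hypergraphs. For each $\gamma>0$, a one-hop condition is given whose worst-case performance on every $H$ is exactly
$$\max\left\{\left(\tfrac14+\gamma\right)\sigma(H),\ C_\gamma\right\},$$
where $C_\gamma$ depends only on $\gamma$ (Theorem~\ref{thm:perf}). Hyperedges may have mixed and unbounded sizes. Conversely, no condition of bounded radius achieves a smaller coefficient on all $k$-uniform hypergraphs, for any $k\ge2$ (Theorem~\ref{thm:lower}). The constant $C_\gamma$ is very large, so the improvement is asymptotic in $\sigma(H)$. The admission decision is local, but the schedule is only proved to exist.

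\section{System Model}

Let $H=(L,\mathcal E)$ be a conflict hypergraph. Here $L$ is a finite nonempty set of links, and the hyperedges are the minimal sets of links that cannot transmit together. Every hyperedge has at least two links. A set is \emph{independent} if it contains no hyperedge.

For a demand vector $\tau\in\mathbb R_{\ge0}^L$, let $\chi_f(H,\tau)$ be the least total time that can be distributed among independent sets so that each link $v$ is active for time at least $\tau_v$. The vector $\tau$ is \emph{feasible} if $\chi_f(H,\tau)\le1$. The feasible vectors form the convex hull $P_I$ of the characteristic vectors of independent sets. For $S\subseteq L$, write $\tau(S)=\sum_{v\in S}\tau_v$, and let $\tau|_S$ agree with $\tau$ on $S$ and vanish elsewhere.

Two distinct links are \emph{neighbors} if some hyperedge contains both, and $N_v$ is the set of neighbors of $v$. Distances between links refer to this adjacency. For neighbors $u,v$, put
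$$\Delta_{uv}=\max\left\{\frac1{|E|-1}: E\in\mathcal E,\ u,v\in E\right\},$$
and put $\Delta_{uv}=0$ in all other cases. Define
$$B(H,\tau,v)=\tau_v+\sum_{u}\Delta_{vu}\tau_u,\qquad
\Lambda(H,\tau,v)=\chi_f\bigl(H,\tau|_{N_v\cup\{v\}}\bigr),$$
and let $B(H,\tau)$ and $\Lambda(H,\tau)$ be their maxima over $v$. Both quantities at $v$ use only the demands of $v$ and its neighbors. Local estimates like $\Lambda$ were studied for primary interference in \cite{G20}.

The row constraints admit $\tau$ if $B(H,\tau)\le1$. The \emph{interference degree} $\sigma(H)$ is the maximum of $B(H,\mathbf 1_I)$ over independent sets $I$; this is a restatement of \cite[Definition~5]{G21}. Theorem~8 of \cite{G21} is the identity
\begin{equation}\label{eq:sigma}
\max_{\tau\in P_I}B(H,\tau)=\sigma(H).
\end{equation}

\section{Distributed admission control}

In this section it is shown that the row constraints can be relaxed by a factor of almost four, provided every neighborhood has a short schedule of its own (Theorem~\ref{thm:main}).

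The proof constructs a random independent set. Each neighborhood is split into a few parts, called ports, whose interference is almost independent. It is then enough to control each port separately. Moreover, a link can ignore one of its ports, because it can be activated in a rare burst, drawn from a local schedule, that silences the whole port. The constant $\frac14$ comes from balancing the choice of the ignored port. The use of many small rounds follows the nibble method of R\"odl \cite{R}, and the treatment of weights uses the shifting technique \cite{HM}. Fractional colorings of neighborhoods are also exploited, for graphs, in \cite{D,SP1}.

Fix $0<\eps<1/10$, and write $\pi_v(u)=\Delta_{vu}\tau_u$. Until Theorem~\ref{thm:main}, assume that
\begin{equation}\label{eq:standing}
\tau_v>0,\qquad \pi_v(N_v)\le4,\qquad \Lambda(H,\tau,v)\le\lambda\qquad(v\in L),
\end{equation}
where $0<\lambda\le1/2$ will be chosen later. In particular, $\tau_v\le\lambda$.

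For a symmetric matrix $A$ indexed by $L$, define $A^{(1)}=A$ and $A^{(j+1)}(x,u)=\sum_yA^{(j)}(x,y)\tau_yA(y,u)$. Put $\Gamma=\sum_{j\ge1}8^{1-j}\Delta^{(j)}$. By \eqref{eq:standing}, one has $\Delta\le\Gamma\le2$ entrywise and $\sum_u\Gamma(x,u)\tau_u\le8$. For $y,y'\in N_v$, define
$$a_v(y,y')=\min\left\{1,\frac{\Gamma(y,y')}{\max\{\Delta_{vy},\Delta_{vy'}\}}\right\}.$$
Then $a_v\ge\Gamma/2$. Also, if $v,y,y'$ are distinct links of a hyperedge of size $m+1$, then
\begin{equation}\label{eq:triple}
\Delta_{vy}\Delta_{vy'}a_v(y,y')
=\min\bigl\{\Delta_{vy}\Delta_{vy'},\ \Gamma(y,y')\min\{\Delta_{vy},\Delta_{vy'}\}\bigr\}\ge\frac1{m^2}.
\end{equation}

\begin{Lemma}\label{lem:ports}
Let $0<\delta<1$. There are a nonnegative matrix $Z$ and, for each $v$, a partition of $N_v$ into at most eight sets, called the \emph{ports} of $v$, such that:
\begin{enumerate}
\item[(a)] $\sum\pi_v(y)\pi_v(y')a_v(y,y')\le16\delta$, the sum being over ordered pairs in different ports of $v$;
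\item[(b)] if $P$ is a port of $v$ with $\pi_v(P)>1$, then $Z(x,u)\ge\Delta_{vx}$ for all $x,u\in P$;
\item[(c)] $\sum_x\tau_xZ(x,u)\le\kappa$ for all $u$, where $\kappa$ depends only on $\delta$.
\end{enumerate}
\end{Lemma}

\pf
Put $\eta=\delta^3/128$, $n=\lceil4/\eta\rceil+2$ and $Z=\eta^{-n}\sum_{j=1}^n\Gamma^{(j)}$. Then (c) holds with $\kappa=\eta^{-n}\sum_{j=1}^n8^j$.

Fix $v$ and drop it from the subscripts of $\pi$ and $a$. Choose a partition of $N_v$ minimizing $\sum\pi(y)\pi(y')(a(y,y')-\delta)$, summed over ordered pairs in different parts. The trivial partition has value zero, so (a) holds. Now repeatedly merge two parts of measure at most $1/2$, for as long as possible. This preserves (a), leaves at most eight parts, and creates no part of measure greater than one.

Let $P$ be a port with $\pi(P)>1$. For $S\subseteq P$, put $f_S(y)=\sum_{y'\in S}\pi(y')a(y',y)\le4$. Since $P$ is a part of the minimizing partition,
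\begin{equation}\label{eq:cut}
\sum_{y\in P\setminus S}\pi(y)f_S(y)\ge\delta\,\pi(S)\,\pi(P\setminus S).
\end{equation}
Taking $S=P\setminus\{y\}$ and using $0<\pi(y)\le1/2$ gives $f_P(y)\ge\delta/2$ for every $y\in P$.

Fix $x\in P$. Let $b_j(y)$ be the sum of
$$a(y_0,y_1)\pi(y_1)a(y_1,y_2)\cdots\pi(y_{i-1})a(y_{i-1},y_i)$$
over all sequences $x=y_0,\dots,y_i=y$ in $P$ with $1\le i\le j$. The sets $S_j=\{y\in P:b_j(y)\ge\eta^j\}$ increase with $j$, and $f_{S_j}(y)\ge\eta$ implies $y\in S_{j+1}$. From $\delta/2\le f_P(x)\le\pi(S_1)+4\eta$ we get $\pi(S_1)\ge\delta/4$. If $\pi(P\setminus S_j)>\delta/4$, then \eqref{eq:cut} gives
$$8\eta=\delta^3/16\le4\eta+4\pi(S_{j+1}\setminus S_j),$$
so the measure grows by at least $\eta$. Hence $\pi(P\setminus S_j)\le\delta/4$ for some $j<n$. For this $j$ one has $f_{S_j}\ge\delta/4$ throughout $P$, and therefore $S_n=P$.

Finally, $\Gamma(y,y')\ge\Delta_{vy}a(y,y')$ for $y,y'\in P$. Multiplying along each sequence gives $\sum_{j\le n}\Gamma^{(j)}(x,u)\ge\Delta_{vx}b_n(u)\ge\Delta_{vx}\eta^n$, which is (b).
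\qed

\bigskip
Ports of different links are regarded as different objects. The \emph{size} of a port $P$ of $v$ is $d(P)=\pi_v(P)$, and $P$ is \emph{large} if $d(P)>1$. A link $v$ has at most three large ports. Denote them by $P_1,P_2,\dots$, with sizes $d_1\ge d_2\ge\cdots$, and let $s$ be the total size of its other ports.

Each link $v$ is divided into \emph{copies} $(v,X)$, where $X$ is the \emph{exempt} set of the copy. The copies have \emph{shares} $z(v,X)$ summing to one. If $v$ has no large port, its only copy is $(v,\emptyset)$. Otherwise its copies are the pairs $(v,P_i)$, with shares $z_i$ as follows.
\begin{enumerate}
\item[(i)] With one large port, $z_1=1$.
\item[(ii)] With two large ports and $d_1\le2$, take $z_1=z_2=1/2$.
\item[(iii)] With two large ports and $d_1>2$, take $z_1=d_1/4$ and $z_2=1-z_1$. The copy $(v,P_2)$ is called \emph{early}.
\item[(iv)] With three large ports, put $e_i=d_i-1$ and $e=e_1+e_2+e_3\le1-s$. Choose shares summing to one with $\min\{1/2,e_i/e\}\le z_i\le1/2$.
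\end{enumerate}
Copies that are not early are \emph{ordinary}. In case (iv),
\begin{equation}\label{eq:shares}
z_i<1/2\quad\Longrightarrow\quad e_i/z_i+s\le1 .
\end{equation}

Given a set $S$ of copies, the \emph{load} of a port $P$ of $v$ is
$$\ell_S(P)=\sum_{u\in P}\pi_v(u)\sum_{(u,X)\in S:\ v\notin X}z(u,X).$$
The port is \emph{saturated} if $\ell_S(P)>1+\eps$; only large ports can be saturated. A copy $(v,X)\in S$ is \emph{removable} from $S$ if no port of $v$ other than $X$ is saturated.

\begin{Lemma}\label{lem:peel}
Let $S$ be a set of copies, and let $U$ be the set of links with an ordinary copy in $S$. The links with a removable ordinary copy have total demand at least $\eps\,\tau(U)/3$.
\end{Lemma}

\pf
Let $U_0$ consist of the links of $U$ with no removable ordinary copy. For a port $P$ of $v$, let $g(P)\le1$ be the total share of the copies $(v,X)\in S$ with $X\ne P$.

For each $v\in U_0$, one or two saturated ports will be selected. Each selected port $P_i$ will have $z_i\le1/2$, and it receives the multiplier $c(P_i)=1/z_i$. Thus $c\ge2$ and $g\le1-1/c$ on selected ports. All other ports in the network have $c=0$. Define
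$$\phi(P)=\begin{cases}c(P)-1,&\text{if $P$ is selected},\\ \max\{0,2g(P)-1\},&\text{otherwise}.\end{cases}$$
Any two ports satisfy
\begin{equation}\label{eq:pair}
c(P)g(Q)+c(Q)g(P)\le\phi(P)+\phi(Q).
\end{equation}
If both are selected, this follows from $c(P)/c(Q)+c(Q)/c(P)\ge2$. If only $P$ is selected, it follows from $c(P)g(Q)\le c(P)-2(1-g(Q))$. If neither is selected, it is trivial.

The selection is made so that, for every $v\in U_0$,
$$\Xi_v:=\sum_{P\text{ port of }v}\bigl(d(P)\phi(P)-c(P)\bigr)\le0.$$
A link in $U_0$ falls under case (ii), (iii) or (iv).

In case (ii), if both copies are in $S$, both large ports are saturated. Select both; then $\Xi_v\le d_1+d_2+s-4\le0$. If just one copy is in $S$, select the large port $P_i$ that it does not exempt. Here $g\le1/2$ at every port of $v$, so $\Xi_v=d_i-2\le0$.

In case (iii), $P_2$ is saturated; select it. Since $g(P_1)\le z_2<1/2<z_1$ and $d_2+s\le4z_2$,
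$$\Xi_v\le\frac{d_2z_1}{z_2}+s-\frac1{z_2}\le\frac{(d_2+s)z_1-1}{z_2}\le\frac{4z_1z_2-1}{z_2}\le0.$$

In case (iv), write $\{i,j,l\}=\{1,2,3\}$. If two ports $P_i,P_j$ are saturated, select them. Using $d_l+s\le2-e_i-e_j$ and then \eqref{eq:shares},
\begin{align*}
\Xi_v&\le\sum_{h\in\{i,j\}}\left(\frac{e_h}{z_h}-d_h\right)+d_l(1-2z_l)+s\\
&\le\sum_{h\in\{i,j\}}(1-2z_h)\frac{e_h}{z_h}-2d_lz_l
\ \le\ (1-2z_i)+(1-2z_j)-2z_l=0.
\end{align*}
Otherwise exactly one port $P_i$ is saturated; select it. The copy $(v,P_i)$ is not in $S$, since it would be removable. Hence $g(P_j),g(P_l)\le1/2$, and $g\le1-z_i$ at all ports of $v$. Therefore
$$\Xi_v\le\frac{e_i}{z_i}-d_i+s(1-2z_i)=(1-2z_i)\left(\frac{e_i}{z_i}+s\right)+e_i-1.$$
If $z_i=1/2$, this equals $e_i-1\le0$. If $z_i<1/2$, it is at most $e_i-2z_i\le0$ by \eqref{eq:shares}.

For each unordered pair of neighbors $u,v$, apply \eqref{eq:pair} to the port of $v$ containing $u$ and the port of $u$ containing $v$. Multiplying by $\tau_u\tau_v\Delta_{uv}$ and summing gives
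$$\sum_v\tau_v\sum_{P\text{ port of }v}c(P)\ell_S(P)\le\sum_v\tau_v\sum_{P\text{ port of }v}d(P)\phi(P).$$
The inner sum on the right is at most $\sum_Pc(P)$ for $v\in U_0$, and at most $4$ for $v\in U\setminus U_0$. It is zero for $v\notin U$, because an early copy has share less than $1/2$. Selected ports have load greater than $1+\eps$. It follows that $2\eps\,\tau(U_0)\le4\tau(U\setminus U_0)$, which implies the assertion.
\qed

\bigskip
Repeated removal orders the copies. The next lemma bounds the number of stages, at a small loss.

\begin{Lemma}\label{lem:order}
For each positive integer $M$ there is an integer $T=T(\eps,M)$, independent of $\delta$ and $\lambda$, with the following property. Given positive weights $(w_v)$, there are a set $L'\subseteq L$, a partition of $L'$ into linearly ordered \emph{classes}, and a \emph{stage} in $\{1,\dots,T\}$ for each copy of a link in $L'$, such that:
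\begin{enumerate}
\item[(a)] $\sum_{v\in L'}w_v\tau_v\ge(1-3\eps)\sum_{v\in L}w_v\tau_v$;
\item[(b)] for $v\in L'$, the links in classes higher than that of $v$ have $\pi_v$-measure at most $1/M$;
\item[(c)] each copy is removable from the set of copies in its class whose stage is at most its own.
\end{enumerate}
\end{Lemma}

\pf
Call $w_v\tau_v$ the value of $v$. Put $A=4M/\eps$ and $q=\lceil1/\eps\rceil$, and give $v$ the level $\lfloor\log_Aw_v\rfloor$. Discard the levels in the residue class modulo $q$ of least value. This loses at most an $\eps$ fraction of the total. The remaining runs of consecutive levels are the classes, ordered by weight. Weights differ by a factor of at most $A^q$ within a class, and of at least $A$ between classes.

Next discard the links violating (b). Their value is at most
$$M\sum_vw_v\tau_v\sum_{u:\ w_u\ge Aw_v}\Delta_{vu}\tau_u\le\frac{4M}{A}\sum_uw_u\tau_u=\eps\sum_uw_u\tau_u.$$

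In each class $C$, start with the set $S$ of all copies. In one step, delete all removable ordinary copies simultaneously. Let $\Phi$ be the sum of $\tau_v$ over the ordinary copies $(v,X)\in S$. Since $\Phi\le3\tau(U)$, Lemma~\ref{lem:peel} shows that each step multiplies $\Phi$ by at most $1-\eps/9$. Perform $n$ steps, where $n=n(\eps,M)$ satisfies $3A^q(1-\eps/9)^n\le\eps$, and discard the links that still have an ordinary copy. Their demand is at most $\eps A^{-q}\tau(C)$, so they carry at most an $\eps$ fraction of the value of $C$. This defines $L'$ and proves (a) and (b).

An early copy of share $z_2$ is given stage $\lceil4z_2/\eps\rceil\le\lceil2/\eps\rceil$. The ordinary copies occupy the $n$ stages after $\lceil2/\eps\rceil$, in reverse order of deletion, so (c) holds for them. For an early copy, every copy of no later stage is early and has share at most $z_2+\eps/4$, and each link has at most one such copy. Its port $P_1$ thus has load at most $d_1(1-d_1/4+\eps/4)\le1+\eps$.
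\qed

\bigskip
The random construction can now be described. Fix positive weights and the data of Lemma~\ref{lem:order}, and put
$$K=2\eps^{-8},\qquad R=TM,\qquad\omega=1/\ln(1/\lambda).$$
Divide each stage into $M$ consecutive \emph{rounds}. A \emph{ticket} is a triple $t=(v,X,r)$, where $(v,X)$ is a copy with $v\in L'$ and $r$ is a round of its stage. Its target is $\theta_t=(1-4\eps)\tau_vz(v,X)/M$. By \eqref{eq:standing}, $\tau|_{N_x}/\lambda\in P_I$ for every $x\in L$. Hence there is a distribution $\mu_x$ on independent subsets of $N_x$ that includes each $v\in N_x$ with probability $\tau_v/\lambda$.

Each ticket has a rate $\alpha_t\le K\theta_t$, specified below. Random \emph{offers} of tickets are generated in groups called \emph{bursts}. The rounds are independent, and round $r$ has two independent kinds of bursts.
\begin{itemize}
\item Take a Poisson process of quadruples $(x,\xi,p,J)$, with $x\in L$, $0<\xi\le1$ and $\lambda\le p\le1$, of intensity
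$$K\lambda\omega\,\tau_x\,\mu_x(J)\,d\xi\,\frac{dp}{p^2}.$$
Each quadruple gives a burst with \emph{center} $(x,\xi)$. For every ticket $t=(v,X,r)$ with $v\in J$, $x\in X$ and $\Delta_{vx}\ge\xi$, this burst independently contains an offer of $t$ with probability $p\,\alpha_t/(K\tau_vd(X))\le p$.
\item For every ticket $t=(v,\emptyset,r)$, there is a Poisson number, of mean $\alpha_t$, of bursts consisting of one offer of $t$. These have no center.
\end{itemize}
The links offered in a burst are distinct and form an independent set. Since $\int_\lambda^1dp/p=1/\omega$ and $\sum_{x\in X}\tau_x\Delta_{vx}=d(X)$, the expected number of offers of $t$ is exactly $\alpha_t$. Thus the expected number of offers for a link $v$ is at most $K\tau_v$ in total, and at most $K\tau_v/M$ in any one round.

Every offer for $v$ carries an independent \emph{mark} $Y=(Y(u))_{u\in L}$. Its coordinates are independent, and $MY(u)$ is binomial with parameters $M$ and $\Delta_{vu}$. In particular, $\Ex Y(u)=\Delta_{vu}$ and $\Pr(Y(u)>0)\le M\Delta_{vu}$. The marks let an offer estimate its interference from few other offers, however large the hyperedges are.

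Offers are accepted round by round. For a ticket $t=(v,X,r)$ and a port $P$ of $v$, let $\mathcal A_t(P)$ be the set of links $u\in P$ in the class of $v$ that have an accepted offer, in a round before $r$, whose exempt set does not contain $v$. An offer of $t$ with mark $Y$ is \emph{accepted} if
\begin{equation}\label{eq:test}
\sum_{u\in\mathcal A_t(P)}Y(u)\le1-2\eps
\end{equation}
for every port $P\ne X$ of $v$. Let $F_t$ be the probability of this event for an independent mark. It depends only on the rates in earlier rounds, so the rates can be defined recursively by
$$\alpha_t=\theta_t/\max\{F_t,1/K\}.$$
These rates are deterministic. The expected number of accepted offers of $t$ is $\alpha_tF_t\le\theta_t$.

The marked bursts form a Poisson process. The Mecke formula \cite[Chapter~4]{LP} will be used in the following form. If $\Pi$ is a Poisson process of finite intensity $\nu$ and $f\ge0$ is measurable, then
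$$\Ex\sum_{\text{distinct }b_1,\dots,b_j\in\Pi}f(b_1,\dots,b_j,\Pi\setminus\{b_1,\dots,b_j\})=\int\Ex f(b_1,\dots,b_j,\Pi)\,d\nu^j.$$
Below, $u\in b$ means that the burst $b$ contains an offer for $u$.

\begin{Lemma}\label{lem:double}
For every function $h:L\to\mathbb R_{\ge0}$,
$$\Ex\sum_b\min\Bigl\{1,\sum_{u,u'\in b,\ u\ne u'}h(u)h(u')\Bigr\}\le8RK\omega\sum_u\tau_uh(u).$$
\end{Lemma}

\pf
Only bursts with a center contribute. Given $(x,\xi,p,J)$, let $y$ be the sum of $h(u)$ over $u\in J$ with $\Delta_{ux}\ge\xi$. The expected contribution of the burst is at most $\min\{1,p^2y^2\}$, and $\int_0^\infty\min\{1,p^2y^2\}p^{-2}dp=2y$. Integrating over the other variables bounds the contribution of one round by
$$2K\lambda\omega\sum_x\tau_x\sum_u\Delta_{ux}h(u)\frac{\tau_u}{\lambda}\le8K\omega\sum_u\tau_uh(u).$$
There are $R$ rounds.
\qed

\begin{Lemma}\label{lem:accept}
If $\delta$ and $\omega$ are sufficiently small in terms of $\eps$, $M$ and $R$, then $F_t\ge1/K$ for every ticket $t$.
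\end{Lemma}

\pf
Fix $t=(v,X,r)$ and an independent mark $Y$ for $v$. Let $\Pi$ be the process of bursts in rounds before $r$. For a port $P\ne X$, Lemma~\ref{lem:order}(c) shows that the left side of \eqref{eq:test} has expectation at most $(1-4\eps)(1+\eps)\le1-3\eps$. By Markov's inequality, $P$ satisfies \eqref{eq:test} with probability at least $\eps$.

Let $U_1,U_2$ be disjoint unions of ports of $v$, and let $A_i$ be the event that all ports in $U_i$ satisfy \eqref{eq:test}. It suffices to prove
\begin{equation}\label{eq:cov}
|\Pr(A_1\cap A_2)-\Pr(A_1)\Pr(A_2)|\le C(\delta+\omega),\qquad C=C(K,M,R).
\end{equation}
Indeed, adding the ports one at a time then gives $F_t\ge\eps^8-7C(\delta+\omega)\ge1/K$.

A \emph{$U_i$-chain} is a sequence of offers in strictly decreasing rounds, for links $u_1,\dots,u_j$, such that $u_1\in U_i$, $Y(u_1)>0$, and the mark of each offer is positive at the next link. By the acceptance rule, $Y$ and the $U_i$-chains determine $A_i$. A \emph{collision} is a $U_1$-chain and a $U_2$-chain that end in the same burst. Let $\Pi'$ be an independent copy of $\Pi$. We first show that the left side of \eqref{eq:cov} is at most the probability of a collision in the superposition $\Pi+\Pi'$.

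Condition on $Y$. The \emph{type} of a burst is its set of tickets together with their marks. There are finitely many types, and their counts are independent. The $U_i$-chains can be explored by repeatedly revealing the count of a type containing an offer that would start a $U_i$-chain or extend one already found. Let $\Pi''$ agree with $\Pi$ on the types revealed by the $U_1$-exploration of $\Pi$, and with $\Pi'$ on the rest. The type counts of $\Pi''$ have the same law as those of $\Pi$, and $A_1$ has the same outcome in both. The event $A_2$ has the same outcome in $\Pi''$ as in $\Pi'$, unless the $U_2$-exploration of $\Pi'$ reveals a type on which these two differ. Such a type is revealed by both explorations and occurs in $\Pi+\Pi'$, so it yields a collision. This proves the claimed bound conditionally on $Y$. The variables $\Pr(A_1\mid Y)$ and $\Pr(A_2\mid Y)$ depend on disjoint coordinates of $Y$ and are independent, so the bound also holds unconditionally.

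If there is a collision, choose one whose last burst is in the latest possible round. Its two chains share no other burst. Define
$$h_i(u)=(2KM)^R\Bigl(\Delta_{vu}\mathbf 1_{U_i}(u)+\sum_{j=1}^R\sum_{y\in U_i}\pi_v(y)\Delta^{(j)}(y,u)\Bigr).$$
In $\Pi+\Pi'$, offers for a link $y$ have intensity at most $2K\tau_y$, and a step from $y$ to $y'$ is allowed with probability at most $M\Delta_{yy'}$. The first steps of the two chains use different coordinates of $Y$. Fix a last burst $b$ and $u,u'\in b$. By the Mecke formula, the expected number of pairs of chains that end at these offers and share no other burst is at most $h_1(u)h_2(u')$. Applying the formula once more, to the last burst, bounds the collision probability by
$$2\,\Ex\sum_{b\in\Pi}\min\Bigl\{1,\sum_{u,u'\in b}h_1(u)h_2(u')\Bigr\}.$$
Separate the terms with $u=u'$, and apply Lemma~\ref{lem:double} with $h=h_1+h_2$ to the rest. The result is at most
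$$2K\sum_u\tau_uh_1(u)h_2(u)+16RK\omega\sum_u\tau_u\bigl(h_1(u)+h_2(u)\bigr).$$
The second sum is bounded in terms of $K,M,R$, by \eqref{eq:standing}. As $U_1\cap U_2=\emptyset$, the first sum expands into at most $(R+1)^2$ terms of the form
$$(2KM)^{2R}\sum_{y\in U_1,\ y'\in U_2}\pi_v(y)\Delta^{(j)}(y,y')\pi_v(y'),\qquad1\le j\le2R.$$
Here $\Delta^{(j)}\le8^{j-1}\Gamma\le8^ja_v$, so Lemma~\ref{lem:ports}(a) gives \eqref{eq:cov}.
\qed

\bigskip
The accepted offers may still contain hyperedges, and a few of them must be deleted. An accepted offer of $t=(v,X,r)$ is \emph{spoiled} if one of the following holds. In (S2), (S4) and (S5), the sums range over offers outside its own burst, and $u,u'$ denote their links.
\begin{enumerate}
\item[(S1)] Another burst contains an offer for $v$, or has a center $(x,\xi)$ with $\xi\le Z(x,v)$.
\item[(S2)] $\sum\Delta_{vu}\ge\eps/4$, summed over offers in round $r$ or in a class higher than that of $v$.
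\item[(S3)] $\sum_{u\in\mathcal A_t(P)}\Delta_{vu}>1-\eps$ for some port $P\ne X$ of $v$.
\item[(S4)] $\sum\Delta_{vu}\Delta_{vu'}\ge\eps^2/16$, summed over ordered pairs of distinct offers in a common burst.
\item[(S5)] $\sum\Delta_{vu}\Delta_{vu'}a_v(u,u')\ge\eps/16$, summed over ordered pairs of offers in different bursts, with $u,u'$ in different ports of $v$.
\end{enumerate}
Let $I$ be the set of links with an accepted, unspoiled offer. By (S1), each link of $I$ has exactly one offer.

\begin{Lemma}\label{lem:indep}
The set $I$ is independent in $H$.
\end{Lemma}

\pf
Suppose $I$ contains a hyperedge $E$ of size $m+1$. In the lowest class meeting $E$, choose $v\in E$ whose offer is in the latest round. Let $t=(v,X,r)$ be its ticket, and suppose its burst contains $j$ links of $E$. Bursts are independent sets, so some link of $E$ lies outside this burst. Since (S4) fails for that link, $j(j-1)/m^2<\eps^2/16$, and hence $j-1<\eps m/4$. Since (S2) fails for $v$, fewer than $\eps m/4$ links of $E$ outside this burst are in round $r$ or in a higher class. Consequently, the set $E'$ of links of $E$ in the class of $v$ and in earlier rounds satisfies
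$$|E'|\ge(1-\eps/2)m.$$

Let $u\in E'$. If $u\in X$, then the center $(x,\xi)$ of the burst of $v$ satisfies $\xi\le\Delta_{vx}\le Z(x,u)$ by Lemma~\ref{lem:ports}(b), so $u$ is spoiled by (S1). Thus $u\notin X$. In the same way, $v$ is not in the exempt set of the offer for $u$. Hence $u\in\mathcal A_t(P)$ for a port $P\ne X$.

Since (S3) fails, each port of $v$ contains at most $(1-\eps)m$ links of $E'$. There are therefore at least $|E'|\,\eps m/2\ge\eps m^2/4$ ordered pairs of links of $E'$ in different ports. By \eqref{eq:triple}, each pair contributes at least $1/m^2$ to the sum in (S4) or to the sum in (S5). These two sums total at least $\eps/4$, so $v$ is spoiled, a contradiction.
\qed

\begin{Theorem}\label{thm:main}
For every $\gamma>0$ there is a constant $C_\gamma$ such that every conflict hypergraph $H$ and every demand vector $\tau$ satisfy
$$\chi_f(H,\tau)\le\max\left\{\left(\tfrac14+\gamma\right)B(H,\tau),\ C_\gamma\Lambda(H,\tau)\right\}.$$
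In particular, $\tau$ is feasible if every link $v$ satisfies
\begin{equation}\label{eq:condition}
\left(\tfrac14+\gamma\right)B(H,\tau,v)\le1\quad\text{and}\quad C_\gamma\Lambda(H,\tau,v)\le1.
\end{equation}
\end{Theorem}

\pf
First assume \eqref{eq:standing}, and run the construction for arbitrary positive weights $w$. Whether an offer is accepted or spoiled depends only on its ticket, its mark and the other bursts. By the Mecke formula, the expected number of spoiled offers of $t$ is $\alpha_t$ times the probability that an extra offer of $t$, with an independent mark and in a burst of its own, is accepted and spoiled. This probability is estimated next.

In each round, centers have intensity at most $K\omega\tau_x\,d\xi$. By Lemma~\ref{lem:ports}(c), (S1) has probability at most $K\lambda+RK\omega\kappa$. The sum in (S2) has expectation at most $4K/M+K/M$, by Lemma~\ref{lem:order}(b).

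For (S3), condition on the earlier rounds and suppose the sum at $P$ equals $y>1-\eps$. The left side of \eqref{eq:test} has mean $y$ and variance at most $y/M$. By Chebyshev's inequality, the offer is accepted with probability at most
$$\frac{y}{M(y-1+2\eps)^2}\le\frac1{M\eps^2}.$$

For (S4), use Lemma~\ref{lem:double} with $h(u)=\Delta_{vu}$, whose right side is at most $32RK\omega$. Truncating each burst's contribution at one does not affect whether (S4) holds. Finally, the sum in (S5) has expectation at most $16K^2\delta$, by the Mecke formula and Lemma~\ref{lem:ports}(a). By Markov's inequality, the required probability is at most
\begin{equation}\label{eq:error}
\frac{20K}{\eps M}+\frac1{\eps^2M}+\frac{256K^2\delta}{\eps}+K\lambda+RK\omega\kappa+\frac{512RK\omega}{\eps^2}.
\end{equation}

Choose $M$ large in terms of $\eps$; this fixes $T$ and $R$. Then choose $\delta$ small; this fixes $\kappa$. Last, choose $\lambda$ small. In this way Lemma~\ref{lem:accept} applies and \eqref{eq:error} is at most $\eps/K$, with all parameters depending only on $\eps$.

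The expected number of accepted offers of $t$ is now $\theta_t$, and the expected number of spoiled ones is at most $\alpha_t\eps/K\le\eps\theta_t$. Summing over the tickets of $v\in L'$ gives $\Pr(v\in I)\ge(1-5\eps)\tau_v$. By Lemma~\ref{lem:order}(a),
$$\Ex\sum_{v\in I}w_v\ge(1-8\eps)\sum_{v\in L}w_v\tau_v.$$
By Lemma~\ref{lem:indep}, some independent set has at least this weight. This holds for every positive $w$, and by continuity for every nonnegative $w$. Since $P_I$ is a polytope that is closed downwards in the nonnegative orthant, the separating hyperplane theorem gives $(1-8\eps)\tau\in P_I$.

For a general $\tau\ne0$, delete the links of zero demand and the hyperedges containing them. This preserves $\chi_f$ and does not increase $B$ or $\Lambda$. After division by $\max\{B(H,\tau)/4,\Lambda(H,\tau)/\lambda\}$, the vector satisfies \eqref{eq:standing}. The theorem follows on choosing $\eps$ with $1/(4(1-8\eps))\le\frac14+\gamma$ and putting $C_\gamma=1/(\lambda(1-8\eps))$.
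\qed

\section{Worst-case Performance}

The performance of condition \eqref{eq:condition} is now computed and compared with that of all other local conditions.

\begin{Definition}
Fix $H$ and an integer $D\ge1$. A \emph{$D$-local sufficient condition} assigns to each link a test that depends only on the demands within distance $D$ of that link. A vector is \emph{admitted} if it passes every test, and every admitted vector must be feasible. The \emph{worst-case performance} of the condition is the infimum of the numbers $\beta>0$ such that $\tau/\beta$ is admitted for all $\tau\in P_I$. Let $\beta_D^*(H)$ be the infimum of the worst-case performances of all $D$-local sufficient conditions for $H$.
\end{Definition}

The tests may use full knowledge of $H$ and unlimited computation. The row constraints are $1$-local, and their worst-case performance is $\sigma(H)$ by \eqref{eq:sigma}. Condition \eqref{eq:condition} is also $1$-local, and its test at $v$ needs only the hyperedges inside $N_v\cup\{v\}$.

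\begin{Theorem}\label{thm:perf}
For every $\gamma>0$ and every conflict hypergraph $H$, the worst-case performance of condition \eqref{eq:condition} equals
$$\max\left\{\left(\tfrac14+\gamma\right)\sigma(H),\ C_\gamma\right\}.$$
In particular, it equals $(\frac14+\gamma)\sigma(H)$ whenever $\sigma(H)\ge4C_\gamma$.
\end{Theorem}

\pf
The condition is sufficient by Theorem~\ref{thm:main}. By homogeneity, its worst-case performance is the maximum over $\tau\in P_I$ of $\max\{(\frac14+\gamma)B(H,\tau),C_\gamma\Lambda(H,\tau)\}$. The maximum of $B$ on $P_I$ is $\sigma(H)$ by \eqref{eq:sigma}. The maximum of $\Lambda$ on $P_I$ is one, attained by a unit demand on a single link.
\qed

\bigskip\noindent
\emph{Remarks:} The gain cannot be obtained by reweighting the rows. Li and Negi \cite{LN} allow other nonnegative weights $W_{vu}$, subject to $\sum_{u\in E\setminus\{v\}}W_{vu}\ge1$ whenever $v\in E\in\mathcal E$. Take $n$ hyperedges that pairwise meet only in a link $v$, so that $\sigma(H)\le n+1$. Unit demands on all links except $v$ are feasible, yet the row of $v$ has sum at least $n$ for every such $W$.

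Nor does it suffice to replace hyperedges by cliques and apply a theorem for graphs. Take $q\ge2$ groups of $2s$ links, and forbid every triple not contained in a group. Then $\sigma(H)=s+\frac12$, and unit demands can be served in time $q$. The resulting conflict graph is complete and needs time $2sq$. This replacement alone loses a factor $2\sigma(H)-1$.

\bigskip
The lower bound below uses random two-variable constraints on a graph of large girth. For $k=2$, it is a combinatorial counterpart of the reduction from bounded-degree constraint satisfaction used in \cite{LM,MZ}. It involves no complexity assumption.

\begin{Theorem}\label{thm:lower}
For all integers $k\ge2$, $s\ge1$, $D\ge1$ and every $\eta>0$, there is a $k$-uniform conflict hypergraph $H$ with
$$\sigma(H)\le2s+1\qquad\text{and}\qquad\beta_D^*(H)\ge\frac{s}{2(1+\eta)}.$$
\end{Theorem}

\pf
Put $c=k-1$, and choose an integer $q\ge3$ with $q^{\eta/(1+\eta)}>\mathrm{e}s/2$. Finite regular graphs exist of every degree at least three and of arbitrarily large girth \cite{ES}. Let $G$ be a $qcs$-regular graph of girth greater than $2D+3$, with $n$ vertices. The links are the $N=nqcs/2$ edges of $G$.

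Independently at each vertex, divide the incident edges uniformly at random into $q$ groups of size $cs$. The hyperedges of $H$ are the $k$-sets of links that share an endpoint and do not all lie in one group at that endpoint. Thus a set of links is independent exactly when, at each vertex, its incident links number at most $c$ or lie in one group. An independent set has at most $cs$ links at each vertex, and $\Delta_{uv}\le1/c$. Hence $\sigma(H)\le2s+1$.

Any $j\ge1$ specified links at a vertex lie in one group with probability at most $q^{1-j}$. So for every $j\ge0$, they satisfy the independence requirement at that vertex with probability at most $q^{c-j}$. A specified set of $m$ links is therefore independent with probability at most $q^{cn-2m}$. For $m=\lceil(1+\eta)cn\rceil$, the expected number of independent $m$-sets is at most
$$\left(\frac{\mathrm{e}N}{m}\right)^mq^{cn-2m}\le\left(\frac{\mathrm{e}s}{2}\right)^mq^{cn-m}\le\left(\frac{\mathrm{e}s}{2}\,q^{-\eta/(1+\eta)}\right)^m<1.$$
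Fix groups for which there is no such set. The constant demand vector $\tau_v=1/q$ then satisfies
$$\chi_f(H,\tau)\ge\frac{N/q}{(1+\eta)cn}=\frac{s}{2(1+\eta)}.$$

Let $L_v$ be the set of links within distance $D$ of a link $v$. Their endpoints are within distance $D+1$ in $G$ of a fixed endpoint of $v$. By the girth assumption, $L_v$ is the edge set of a tree. Root this tree, and number the groups at the root by $1,\dots,q$. Moving away from the root, number the groups at each vertex so that the edge to its parent gets the same number at both ends. The links of $L_v$ with a given number form an independent set. Running these $q$ sets for time $1/q$ each shows that $\tau|_{L_v}$ is feasible.

Suppose a $D$-local sufficient condition admits $\tau'/\beta$ for every $\tau'\in P_I$. The test at $v$ accepts $\tau|_{L_v}/\beta$, and it cannot distinguish this vector from $\tau/\beta$. Hence $\tau/\beta$ is admitted and must be feasible. It follows that $\beta\ge\chi_f(H,\tau)$.
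\qed

\begin{Corollary}
As $x\to\infty$,
$$\sup\{\beta_D^*(H):\sigma(H)\le x\}=\left(\tfrac14+o(1)\right)x,$$
uniformly in $D\ge1$. The same holds, uniformly in $D$ and $k\ge2$, when the supremum is restricted to $k$-uniform hypergraphs.
\end{Corollary}

\pf
Theorem~\ref{thm:perf} gives the upper bound $\max\{(\frac14+\gamma)x,C_\gamma\}$ for every $\gamma>0$. For $x\ge3$, Theorem~\ref{thm:lower} with $s=\lfloor(x-1)/2\rfloor$ and $\eta\to0$ gives the lower bound $(x-3)/4$.
\qed

\section{Concluding Remarks}

For every conflict hypergraph of sufficiently large interference degree, one-hop information suffices to improve the worst-case performance of the row constraints by a factor of almost four. Over the class of all hypergraphs, no fixed radius of information improves the leading constant further.

Three questions remain open here. The first is to obtain a moderate value of $C_\gamma$, since the present proof gives no gain for small interference degree. The second is whether a schedule for the admitted demands can be constructed in a bounded number of communication rounds. The third is whether geometry permits a smaller constant, since the hypergraphs of Theorem~\ref{thm:lower} are not claimed to be realizable in the physical model of \cite{G22,G27}.

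\end{document}
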